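# When Do Extra Questions Help a Group-by Query? A Trichotomy for Clustering with the Crowd

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grouping $n$ elements into $J$ clusters takes $\Theta(nJ)$ *type* questions, each asking whether two elements belong together. Davidson, Khanna, Milo and Roy showed that about $n\log J$ questions suffice if the crowd can also order elements by *value* and the clusters are nearly contiguous in that order. We determine which correlations give such a saving.

We allow any finite set of extra questions about a bounded number of elements, and any assumption on the data that survives the deletion of elements. We prove that once $n$ exceeds a polynomial in $J$, the optimal cost is $\Theta(nJ)$, $\Theta(n\log J)$ or $O(n)$. No other rate occurs. For pairwise questions the gap is exact: either the extra questions save nothing for any $n$ and $J$, or they reduce the cost per element from $J$ to $O(\log J)$. For value questions on any fixed number of attributes, we identify the single obstruction to the saving and give a deterministic algorithm with cost $O(n\log J+J^2)$ whenever it is absent. We also give a version of the general algorithm that tolerates erroneous answers.

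**Keywords:** crowd sourcing, group by, clustering, denial constraints, lower bounds

## 1. INTRODUCTION

Suppose that you curate the archive of an old trading company. It holds a large number of unsigned and undated letters, and you want to know how many each clerk wrote:

```
SELECT COUNT(*)
FROM letterDB
GROUP BY Writer(letter)
```

The crowd can evaluate *Writer* by judging whether two letters are in the same hand. With $n$ letters and $J$ clerks, this takes on the order of $nJ$ judgments. But the crowd can also say which of two letters is older, or which two of three are most alike in layout. You also know something about the company, for instance that it never employed more than five clerks at once. Are the other questions worth paying for, and how much can they save?

Davidson, Khanna, Milo and Roy [7] raised this issue and answered it at two points. With type questions alone, $\Omega(nJ)$ questions are necessary. With value questions as well, $O(n\log(\alpha J)+\alpha J)$ correct answers suffice, provided that the type changes at most $\alpha$ times between two elements of the same type in the sorted order. The archive satisfies no such condition for small $\alpha$, since two clerks may alternate for decades. One might expect weaker correlations, or other kinds of questions, to produce costs such as $n\sqrt J$ or $n\log^2J$.

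We show that they do not. Our only requirement is that the assumption on the data be *hereditary*, meaning that it stays true when elements are deleted. An assumption needs this property to remain usable after an arbitrary `WHERE` clause. Functional dependencies, order dependencies, and all other denial constraints have it.

**Contributions.** Our results are as follows.

- For any finite set of questions of bounded arity and any hereditary assumption, there are two possibilities. Either $\Omega(nJ)$ questions are necessary, or $O(n(1+H)+J^c)$ suffice, where $H\le\log J$ is the entropy of the cluster sizes and $c$ depends on the assumption. The algorithm returns the correct clusters even if the assumption is false. For $n\ge J^c$, it follows that the optimal cost is $\Theta(nJ)$, $\Theta(n\log J)$ or $O(n)$.

- For pairwise questions, the hard case has *exactly* the cost of clustering with type questions alone. Hence any saving, for a single pair $(n,J)$, implies an exponential saving in $J$ for all large $n$. Given finitely many denial constraints, it is decidable which case holds.

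- For value questions on $d$ attributes, the hard case occurs precisely when arbitrarily many types can interleave along a monotone chain. Otherwise $O(n\log J+J^2)$ questions suffice deterministically. With one attribute, *every* nontrivial hereditary assumption gives this bound. We also obtain matching lower bounds for algorithms that must be correct on all inputs.

- With erroneous answers, the general algorithm needs $O((n+J^c)\log\frac n\delta)$ questions to succeed with probability $1-\delta$. For constant $\alpha$ and $n\ge J^c$, this removes a factor $\log J$ from the bound of [7].

**Outline of paper.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the trichotomy. Sections 5, 6 and 7 treat pairwise questions, value questions and erroneous answers. Section 8 lists open problems.

## 2. RELATED WORK

Clustering with type questions, also called same-cluster queries, has been studied from several angles. Randomized $\Omega(nJ)$ bounds appear in [7] and, for the plurality problem, in [11]. The exact deterministic cost is given in [12], and trade-offs with the number of rounds in [2, 4]. Fewer type questions suffice given a random similarity matrix [13] or a geometric representation with a margin [1, 3]. Each of these papers fixes one kind of side information and treats it as free. We follow [7] in charging for every question, and we classify all hereditary assumptions at once.

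The closest result in spirit is due to Kane, Lovett, Moran and Zhang [9]. They show that a parameter called the inference dimension decides whether extra questions allow $n$ binary labels to be learned with $O(\log n)$ questions. Their algorithm deduces most labels from the assumption on the data. Ours also proceeds by sampling, settling part of the input, and repeating. However, it deduces nothing from the assumption, and the gap we prove concerns the dependence on the number of clusters.

Entropy bounds for grouping ordered keys go back to Munro and Spira [14], and our algorithm generalizes quicksort with equal keys. For sorting, Opler [15] showed that forbidding any one permutation pattern reduces the cost to $O(n)$. Section 6 gives an analogue for clustering. The pigeonhole argument in Lemma 6.1 is familiar from generalized Davenport–Schinzel sequences [10]. The random-walk test in Section 7 is a standard device of noisy computation [8].

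## 3. PRELIMINARIES

Fix $k\ge2$ and a finite list of relation symbols of arity at most $k$, one of which is $\sim$. A *database* is a finite nonempty set of elements with an interpretation of these symbols in which $\sim$ is an equivalence relation. Its classes are the *types*, or *clusters*. Every nonempty subset $S$ of a database is again a database.

We write $J(S)$ for the number of types in $S$, $S_a$ for its elements of type $a$, and
$$p_a=|S_a|/|S|,\qquad H(S)=\sum_a p_a\log(1/p_a).$$

**Questions for the crowd.** An algorithm initially knows only the names $1,\dots,n$ of the elements. A *question* names a $k$-tuple of elements, possibly with repetitions. The *answer* says which entries are equal and which relations hold among the entries. Thus a question bundles a constant number of yes/no questions. Let $\sigma\ge2$ be the number of conceivable answers. A *type question* is one of which we use only the part concerning $\sim$. The model of [7] has $k=2$ and one further relation, a linear order.

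**Correlations.** A class $\mathcal C$ of databases is *hereditary* if it is closed under renaming elements and taking nonempty subsets. A *denial constraint* [5] says that no $t$ elements satisfy a given conjunction of relations and negated relations. Any set of denial constraints defines a hereditary class. So does the condition of [7] for each fixed $\alpha$.

A class is *thin* if, for some $s$, none of its databases has $s$ types with at least $s$ elements each.

**Problem definition.** Let $Q_{\mathcal C}(n,J)$ be the optimal worst-case expected number of questions needed to output the clusters with probability at least $2/3$, over the databases in $\mathcal C$ with $n$ elements and at most $J$ types. The algorithm may know $\mathcal C$, $n$ and $J$.

An algorithm is *safe* if it always outputs the correct clusters, even on databases outside $\mathcal C$ and whatever the number of types. The *naive algorithm* compares each element with one member of each cluster found so far. It is safe and asks at most $nJ$ questions.

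**Error model.** Answers are correct except in Section 7. There we use the constant error model of [7]: each yes/no question is answered correctly with probability at least $\frac12+\epsilon$, whatever happened before, for a constant $0<\epsilon<\frac12$.

Logarithms are binary and $[n]=\{1,\dots,n\}$. Hidden constants may depend on the relations, on $\mathcal C$ and on $\epsilon$. We use standard facts about entropy, including the inequalities of Pinsker and Fano [6].

## 4. A TRICHOTOMY FOR CLUSTERING

We first define the quantity that separates the easy classes from the hard ones.

An *$m$-sample* of a database $S$ is a random $m\times m$ array $Y$ of elements, called *anchors*. Independently for each row, we draw a type $a$ with probability $p_a$ and fill the row with independent uniform elements of $S_a$.

For a tuple or array $Z$ of elements, the *profile* $\pi_Z(x)$ is the list of answers to all questions formed from $x$ and the entries of $Z$. For an $m$-sample there are at most $K=\sigma^{(m^2+1)^k}$ profiles. With $x$ uniform in $S$ and independent of $Y$, define
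$$\varphi_m(S)=I\big(\mathtt{type}(x);\pi_Y(x)\mid Y\big)+\sum_a p_a^2+\frac{J(S)}{|S|}.$$
The three terms describe three ways to make progress. Profiles may carry information about types, one type may be frequent, or $S$ may be small compared with its number of types.

We call $\mathcal C$ *revealing* if there are $m$ and $\gamma>0$ such that $\varphi_m(S)\ge\gamma$ for all $S\in\mathcal C$. Otherwise it is *opaque*. Sections 5 and 6 give combinatorial descriptions of this distinction.

**THEOREM 1.** *Let $\mathcal C$ be hereditary.*

*(a) If $\mathcal C$ is revealing, there are a constant $c$ and a safe algorithm that asks $O(n(1+H(D))+J^c)$ questions in expectation on every $D\in\mathcal C$ with $n$ elements and $J$ types. The algorithm is not given $J$.*

*(b) If $\mathcal C$ is opaque, then $Q_{\mathcal C}(n,J)\ge nJ/(150k^2)$ for all $n\ge J\ge10$.*

**COROLLARY 1.** *For every hereditary class there is a constant $c$ such that, for $J\ge10$ and $n\ge J^c$,*
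$$Q_{\mathcal C}(n,J)=\begin{cases}\Theta(nJ)&\text{if }\mathcal C\text{ is opaque},\\ \Theta(n\log J)&\text{if }\mathcal C\text{ is revealing and not thin},\\ O(n)&\text{if }\mathcal C\text{ is thin}.\end{cases}$$

### 4.1 Proof of the Upper Bound

**Our algorithm.** Algorithm 1 splits the elements recursively by their profiles. It cuts off the recursion while the number of buckets is still small, and starts again on the elements that remain.

**Algorithm 1** Clustering for a revealing class (given $m$).

1. Let $P=D$. While $P\ne\emptyset$, perform a *pass*, consisting of Steps 2–4.
2. Let $N=|P|$ and $T=1+\lfloor\log N/(2\log K)\rfloor$. Make $P$ the only *bucket* of level 1.
3. For $\ell=1,\dots,T$, process each bucket $S$ of level $\ell$:
   - (a) Draw an $m$-sample $Y$ of $S$. For each row, pick a uniform pivot. Obtain each anchor by drawing uniform elements of $S$ until a type question shows that one has the pivot's type.
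   - (b) Ask for $\pi_Y(x)$ for every $x\in S$.
   - (c) Pick a uniform $z\in S$ and find $F=\{x\in S:x\sim z\}$ by type questions.
   - (d) Compare $z$ with one member of each output cluster. Add $F$ to the matching cluster, or make it a new one.
   - (e) Split $S\setminus F$ by profile. The nonempty parts are buckets of level $\ell+1$, called the children of $S$.
4. Replace $P$ by the union of the buckets of level $T+1$.

The algorithm is safe, and every pass removes at least one element.

**Analysis of one pass.** A pass processes at most $1+K+\dots+K^{T-1}\le2\sqrt N$ buckets. Step 3(a) asks $m^2\sum_ap_a/p_a\le m^2J$ questions in expectation, and Step 3(d) asks at most $J$. The other steps ask $O(|S|)$. If $W$ is the total size of the processed buckets, the expected cost of the pass is therefore
$$O\big(\mathbb E W+J\sqrt N\big).\tag{1}$$

**LEMMA 4.1.** $\gamma\,\mathbb EW\le N(H(P)+1)+2J\sqrt N$.

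PROOF. Let $\Phi(S)=|S|H(S)$. If a function $\pi$ splits $S$ into parts $S^1,S^2,\dots$, then for uniform $x\in S$,
$$\Phi(S)-\sum_i\Phi(S^i)=|S|\cdot I(\mathtt{type}(x);\pi(x))\ge0.\tag{2}$$
In particular, deleting elements does not increase $\Phi$.

Let $\mathrm{drop}(S)$ be $\Phi(S)$ minus the sum of $\Phi$ over the children of $S$. By (2), its expectation is at least $|S|$ times the first term of $\varphi_m(S)$. Also $\mathbb E|F|=|S|\sum_ap_a^2$. Every bucket belongs to $\mathcal C$ by heredity. Hence, conditioned on everything before $S$ is processed,
$$\gamma|S|\le\mathbb E\big[\mathrm{drop}(S)+|F|\big]+J.\tag{3}$$

Now sum over the processed buckets. The drops telescope to at most $\Phi(P)$, the sets $F$ are disjoint, and there are at most $2\sqrt N$ buckets. □

**Number of questions asked.** Let $c_0=\max\{2,8(\log K)/\gamma\}$ and $M=(2J)^{c_0}$. Call a pass *large* if $N\ge M$.

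In a large pass, $2J\sqrt N\le N$. So $\mathbb EW\le N(H(P)+2)/\gamma$, and by (1) the pass costs $O(N(1+H(P)))$ in expectation. Moreover, $T\ge\log N/(2\log K)\ge4\log(2J)/\gamma$. Each surviving element lies in $T$ processed buckets, so the number $N'$ of survivors satisfies
$$\mathbb EN'\le\frac{\mathbb EW}{T}\le\frac{N(H(P)+2)}{4\log(2J)}\le\frac N2.\tag{4}$$

If the first pass is large, it costs $O(n(1+H(D)))$. By (4), the sizes of all later large passes sum to at most $n(H(D)+2)/(2\log(2J))$ in expectation. Each of them costs $O(\log(2J))$ per element, so together they also cost $O(n(1+H(D)))$.

At most $M$ passes are not large, and each costs $O(M^2)$ by (1). This proves Theorem 1(a) with $c=3c_0$. □

The algorithm depends on $\mathcal C$ only through $m$. We may run all its versions side by side, giving version $m$ a $2^{-m}$ share of the questions, and stop when one finishes. This single algorithm achieves the bound for every revealing class over the given relations.

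### 4.2 Proof of the Lower Bound

We show that when $\varphi_m(S)$ is small, an element of $S$ can be replaced by a uniformly random one without being noticed, until it is asked about together with an element of its own type.

For a tuple $Z$ and a type $a$, let $\Delta(Z,a)$ be the total variation distance between the distributions of $\pi_Z(x)$ for uniform $x\in S_a$ and for uniform $x\in S$.

**LEMMA 4.2.** *Suppose $\varphi_m(S)\le\eta$. Let $Z$ consist of the entries of an $m$-sample at a fixed set of positions, and draw $a$ independently from $p$. Then $\mathbb E\,\Delta(Z,a)\le\sqrt\eta$.*

PROOF. Since $\pi_Z$ is a function of $\pi_Y$, it suffices to treat $Z=Y$. The first term of $\varphi_m(S)$ is the expected relative entropy between the two distributions. By Pinsker's inequality it is at least $\mathbb E\,\Delta(Y,a)^2$, which is at least $(\mathbb E\,\Delta(Y,a))^2$. □

A *random realization* of a word $u\in[m]^m$ in $S$ is obtained as follows. Draw types $a_1,\dots,a_m$ independently from $p$. Then draw each $x_i$ independently and uniformly from $S_{a_{u_i}}$. The realization is *faithful* if the $a_\ell$ are distinct and the $x_i$ are distinct.

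Two given types coincide with probability $\sum_ap_a^2$. Two given elements with the same letter coincide with probability $\sum_ap_a/|S_a|=J(S)/|S|$. Thus $\varphi_m(S)\le\eta$ implies
$$\Pr[\text{not faithful}]\le m^2\eta.\tag{5}$$

**The hard distribution.** Fix $n\ge J\ge10$ and an algorithm as in the definition of $Q_{\mathcal C}(n,J)$. Since $\mathcal C$ is opaque, for any $\eta>0$ there is $S\in\mathcal C$ with $\varphi_n(S)\le\eta$.

Draw $u$ uniformly from $[J]^n$ and take a random realization $x_1,\dots,x_n$. Run the algorithm with $x_i$ in the role of element $i$, stopping it if it receives answers on which it is undefined. A faithful realization is a legal input, and its clusters are given by $u$.

Let $t=\lfloor J/(10k)\rfloor$. Let $G_i$ be the event that the algorithm outputs the partition given by $u$ after asking at most $t$ questions that mention $i$.

**LEMMA 4.3.** $\Pr[G_i]\le0.59+\sqrt\eta$.

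PROOF. Condition on $u$, the types $a_\ell$, the elements $x_j$ with $j\ne i$, and the algorithm's random bits. Let $Z=(x_j:u_j\ne u_i)$. Couple $x_i$ with a uniform element $x^*\in S$ so that $\pi_Z(x_i)\ne\pi_Z(x^*)$ has conditional probability $\Delta(Z,a_{u_i})$. Given $u$, the tuple $Z$ is distributed as part of an $n$-sample and is independent of $a_{u_i}$. By Lemma 4.2, the profiles differ with overall probability at most $\sqrt\eta$.

Consider the *decoy run*, which uses $x^*$ in place of $x_i$. Let $U$ be the set of letters $u_j$, $j\neq i$, such that $j$ occurs in one of the first $t$ questions of the decoy run that mention $i$. The element $x^*$ is uniform under every conditioning above. Hence the decoy run and the letters $(u_j)_{j\ne i}$ are jointly independent of $u_i$. As $|U|\le tk$, we get $\Pr[u_i\in U]\le1/10$.

Suppose that the profiles agree, $u_i\notin U$, and $G_i$ occurs. We claim that the two runs coincide. Otherwise, the first question that they answer differently must mention both $i$ and some $j\ne i$ with $u_j=u_i$. By $G_i$, it is among the first $t$ questions that mention $i$. This gives $u_i\in U$, a contradiction.

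So in this case the decoy run outputs the partition given by $u$. Given that output and the other letters, at most one of the letters that occur elsewhere in $u$ can serve as $u_i$. Therefore
$$\Pr[G_i]\le\sqrt\eta+\frac1{10}+\frac1J+\Big(1-\frac1J\Big)^{n-1}.$$
For $n\ge J\ge10$, the last term is at most $0.9^9<0.39$. □

By (5), the realization is faithful and the output is correct with probability at least $\frac23(1-n^2\eta)$. Take $\eta$ small. Then for each $i$, with probability at least $0.07$, the realization is faithful and more than $t$ questions mention $i$.

A question mentions at most $k$ elements. So on some legal input the expected number of questions is at least $0.07\,n(t+1)/k\ge nJ/(150k^2)$. This proves Theorem 1(b). □

### 4.3 The Three Cases

We need one counting bound, which is proved in the appendix.

**LEMMA 4.4.** *Let $D$ have $n$ elements and $J$ types. Suppose that on every renaming of $D$, an algorithm succeeds with probability at least $2/3$ and asks at most $q$ questions in expectation. Then*
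$$3q\log\sigma\ge nH(D)-2J\log(n+1)-\log3.$$

PROOF OF COROLLARY 1. The opaque case follows from Theorem 1(b) and the naive algorithm.

Suppose $\mathcal C$ is thin with parameter $s$. Run the naive algorithm, trying first the clusters that already have at least $s$ members. An element that joins such a cluster costs fewer than $s$ questions. There are at most $sJ$ other elements, so the total is $O(n+J^2)$. In particular, a thin class is not opaque.

Suppose $\mathcal C$ is revealing and not thin. Theorem 1(a) gives the upper bound. By heredity, for all $n\ge J$ the class contains a database with $n$ elements and $J$ types whose sizes differ by at most one. Its entropy is at least $\log J-1$. Lemma 4.4 gives $\Omega(n\log J)$ once $n/J$ exceeds an absolute constant, which we ensure by enlarging $c$. □

For $n\ge J^c$ and $J\ge2$, Algorithm 1 is in fact optimal on each database of a revealing class. A safe algorithm must mention every element, since the type of an unmentioned element could be changed. Together with Lemma 4.4, this forces $\Omega(n(1+H(D)))$ questions on some renaming of $D$.

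## 5. CLUSTERING WITH PAIRWISE QUESTIONS

For $k=2$, every opaque class is hard for the same simple reason.

A *template* is a pair $(\rho_=,\rho_{\ne})$ of answers about two distinct elements. The first reports equal types and the second reports different types. A sequence $x_1,\dots,x_n$ *spells* a word $u$ in the template if, for all $i<j$, the answer to $(x_i,x_j)$ is $\rho_=$ when $u_i=u_j$ and $\rho_{\ne}$ otherwise. A class *contains* the template if every word is spelled in one of its databases.

Let $Q_0(n,J)$ be the optimal cost for the class of all partitions, with no relation besides $\sim$.

**THEOREM 2.** *For $k=2$ and a hereditary class $\mathcal C$, the following are equivalent:*

*(i) $\mathcal C$ is opaque;*

*(ii) $\mathcal C$ contains a template;*

*(iii) $Q_{\mathcal C}(n,J)=Q_0(n,J)$ for all $n$ and $J$.*

Thus one strict inequality $Q_{\mathcal C}(n,J)<Q_0(n,J)$ implies the bound of Theorem 1(a) on all of $\mathcal C$. The main step of the proof controls the answers between elements of different types.

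**LEMMA 5.1.** *Let $\mathcal C$ be opaque and let $u\in[m]^m$. There are an answer $\rho$ and distinct elements $x_1,\dots,x_m$ of a database in $\mathcal C$ with two properties. First, $x_i\sim x_j$ exactly when $u_i=u_j$. Second, the answer to $(x_i,x_j)$ is $\rho$ whenever $i<j$ and $u_i\ne u_j$.*

PROOF. By Ramsey's theorem, there is $R$ such that every $\sigma$-coloring of the pairs of $[R]$ has a monochromatic set of size $m$. Let $\beta=1/(\sigma\binom Rm)$. Choose $S\in\mathcal C$ with $\varphi_m(S)\le\eta$, where $m^2(\sqrt\eta+\eta)<\beta$.

Any sequence of $R$ elements has a subsequence of length $m$ whose pairs, taken in order, all have the same answer. Apply this to $R$ independent uniform elements of $S$. By a union bound, there is an answer $\rho$ such that $m$ independent uniform elements have all these answers equal to $\rho$ with probability at least $\beta$.

Draw $a_1,\dots,a_m$ independently from $p$. For $\ell=0,\dots,m$, define experiment $\ell$ by drawing the $x_i$ independently: uniformly from $S_{a_{u_i}}$ if $u_i\le\ell$, and uniformly from $S$ otherwise. Let $E$ be the event that the second property in the lemma holds. In experiment 0, $\Pr[E]\ge\beta$.

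Compare experiments $\ell-1$ and $\ell$. The tuple $Z=(x_j:u_j\ne\ell)$ has the same distribution in both and is independent of $a_\ell$. It is distributed as part of an $m$-sample, where each element drawn from all of $S$ occupies its own row. The event $E$ places no condition on pairs with the same letter. So, given $Z$, it depends only on the profiles $\pi_Z(x_i)$ with $u_i=\ell$. These are independent given $Z$ and $a_\ell$. By Lemma 4.2, $\Pr[E]$ changes by at most $m\sqrt\eta$.

Experiment $m$ is a random realization of $u$. By (5), it is faithful and satisfies $E$ with probability at least $\beta-m^2\sqrt\eta-m^2\eta>0$. □

PROOF OF THEOREM 2. *(i) implies (ii).* Fix $n\ge2$ and let $r=\sigma n$. Choose $R$ so that every $\sigma^r$-coloring of the pairs of $[R]$ has a monochromatic set of size $n$. Apply Lemma 5.1 to the word $(1\,2\cdots r)^R$, and let $x_{b,j}$ be the element for the $j$-th occurrence of the letter $b$.

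Color each pair $j<j'$ by the vector of answers to $(x_{b,j},x_{b,j'})$, for $b\in[r]$. Take a monochromatic set $j_1<\dots<j_n$. In its color vector, some $n$ letters $b_1,\dots,b_n$ have the same entry $\rho_=$. For every $v\in[n]^n$, the sequence $(x_{b_{v_i},j_i})_{i\in[n]}$ then spells $v$ in the template $(\rho_=,\rho)$. There are finitely many templates, so one of them arises for infinitely many $n$. That template spells every word.

*(ii) implies (iii).* Clearly $Q_{\mathcal C}\le Q_0$. Conversely, regard an unknown partition of $[n]$, $n\ge2$, as a word, and consider the database in $\mathcal C$ that spells it. For $i\ne j$, one type question determines the whole answer to $(i,j)$. A question $(i,i)$ can be replaced by any $(i,j)$. So an algorithm for $\mathcal C$ can be simulated with the same number of type questions.

*(iii) implies (i).* The class of all partitions is opaque. Indeed, take $J$ types with $J$ elements each. All elements outside the $m$ sampled types have the same profile, so all three terms of $\varphi_m$ tend to 0 as $J$ grows. Hence $Q_0(n,J)=\Omega(nJ)$ by Theorem 1(b), and Theorem 1(a) shows that $\mathcal C$ cannot be revealing. □

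**COROLLARY 2.** *For $k=2$, it is decidable whether a finite set of denial constraints defines a revealing class.*

PROOF. Suppose each constraint involves at most $t$ elements, where $t\ge3$. A template and a word of length at least two prescribe a database completely. The prescription is consistent and satisfies the constraints exactly when this holds for all subsequences of length at most $t$. So it suffices to test finitely many templates on finitely many words. □

## 6. CLUSTERING WITH CORRELATED TYPES AND VALUES

We now return to value questions. Here $k=2$, and the relations other than $\sim$ are $d\geq1$ linear orders, one for each attribute.

A *chain* is a sequence of elements that is increasing or decreasing in each order. An *$r$-interleaving* is a chain of $r^2$ elements whose types read $(a_1a_2\cdots a_r)^r$, for distinct types $a_1,\dots,a_r$.

**THEOREM 3.** *A hereditary class is revealing if and only if, for some $r\geq2$, none of its databases contains an $r$-interleaving. In that case a safe deterministic algorithm asks $O(n\log(2J)+J^2)$ questions.*

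**COROLLARY 3.** *Let $n\ge J\ge10$, and suppose $\mathcal C$ has a database with $n$ elements and $J$ types. Consider safe algorithms on the databases of $\mathcal C$ with $n$ elements and at most $J$ types. With or without randomization, their optimal worst-case cost is*

- *$\Theta(nJ)$ if $\mathcal C$ is opaque;*
- *$\Theta(n\log J+J^2)$ if $\mathcal C$ is revealing and not thin;*
- *$\Theta(n+J^2)$ if $\mathcal C$ is thin.*

For $d=1$, every database occurs inside all sufficiently long interleavings. So a hereditary class that excludes even one database is revealing. The $J^2$ term is needed for safety. The algorithm of [7] avoids it for small $\alpha$ by trusting its assumption.

For $d=2$, think of points in the plane that are compared by their coordinates. If the types occupy disjoint axis-parallel rectangles, there is no 2-interleaving. If we know only that they occupy disjoint convex regions, the class is opaque, because a chain can zigzag among thin parallel diagonal strips.

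**Proof of the characterization.** Suppose $\mathcal C$ contains a template. By transitivity, the word $aba$ forces $\rho_=$ and $\rho_{\ne}$ to agree on each order. Every spelling sequence is then a chain, so $r$-interleavings occur for all $r$.

Conversely, suppose that they occur for all $r$. One of the $2^d$ choices of directions occurs infinitely often. Every word of length at most $r$ over $[r]$ is a subsequence of $(1\cdots r)^r$, so $\mathcal C$ contains the template with these directions. Now apply Theorem 2. □

For the algorithm, we first show how to cluster a set whose orders are known using $O(N+J^2)$ type questions, where $N$ is its size. We then avoid sorting the whole database.

### 6.1 Boxes and Grids

Let $X$ be a set of $N\geq2$ elements with $J$ types and no $r$-interleaving. Identify each element with its vector of ranks in $\{0,\dots,N-1\}^d$.

A *box* is a product of intervals. Boxes are *independent* if their projections on each axis are pairwise disjoint. Cutting each side of a box into intervals gives a *grid* of *cells*. A *slab* consists of the cells that use a given interval of a given axis. Let $L=r^{2^d}$.

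**LEMMA 6.1.** *Consider a grid with at most $g$ intervals on each axis.*

*(a) Fewer than $rg^{dL}$ types meet $L$ independent cells.*

*(b) For any set $A$ of types, the cells that meet at least $r$ types of $A$ can be covered by $dL|A|^r$ slabs.*

PROOF. We claim that no $r$ types all meet the same $L$ independent cells. Suppose they do. Order the cells along the first axis, and apply the Erdős–Szekeres theorem to each of the other axes. This leaves $r^2$ cells that are ordered monotonically on every axis. Choosing one element of the appropriate type from each gives an $r$-interleaving, a contradiction.

Part (a) follows because there are at most $g^{dL}$ sets of $L$ cells.

For (b), take a maximal independent family of the cells in question. Assign to each member $r$ types of $A$ that it meets. By the claim, the family has at most $L|A|^r$ members. By maximality, the slabs through its members cover all the cells in question. □

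Set
$$h=8d^2Lr,\qquad B=\lceil N^{1/h}\rceil,\qquad G=rB^{dL},\qquad\tau=(dL)^{dh}.$$
The numbers $h$ and $\tau$ are constants, and $G^r=O(N^{1/(8d)})$.

A *basic interval* of level $j\in\{0,\dots,h\}$ has the form $[iB^j,(i+1)B^j)$. A *basic box* is a product of basic intervals, and its *shape* is the vector of their levels. Each element lies in exactly one basic box of each of the $(h+1)^d$ shapes.

If all levels of a basic box are positive, the intervals one level down divide it into a grid of $B^d$ *sub-boxes*. A set of elements is *spread* in the box if it meets $L$ independent sub-boxes. By Lemma 6.1(a), fewer than $G$ types are spread in any one box.

**LEMMA 6.2.** *For every $V\subseteq X$ with $|V|>\tau$, there is a basic box $Q$ such that $|V\cap Q|\ge|V|/\tau$ and $V$ meets $L+1$ independent sub-boxes of $Q$.*

PROOF. Start with $Q=[0,B^h)^d$. As long as possible, replace one side of $Q$ by a basic subinterval one level down that retains at least a $1/(dL)$ fraction of $V\cap Q$. This happens at most $dh$ times, so at the end $|V\cap Q|\ge|V|/\tau>1$. Ranks are distinct, so all levels are still positive.

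Now every slab of sub-boxes holds less than a $1/(dL)$ fraction of $V\cap Q$. The slabs through any $L$ or fewer elements therefore fail to cover $V\cap Q$. We can thus greedily choose $L+1$ elements in independent sub-boxes. □

### 6.2 Clustering When the Orders Are Known

We use two procedures. The first is effective when types are large on average, and the second when they are small. Let $\kappa=1/(2\tau(h+1)^d)$, $w=\lceil4r/\kappa\rceil$ and $g=\lceil N^{1/(4d)}\rceil$.

**Algorithm 2** Shrink.

1. For each basic box $Q$ that meets $X$, cut each side into at most $g$ intervals so that every slab holds at most $\lceil|X\cap Q|/g\rceil$ elements.
2. In each cell of each such grid, form disjoint groups of $w$ elements, leaving out fewer than $w$. Ask all type questions within each group.
3. Keep one element from each connected component of the "yes" answers. Link the others to it and discard them.

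**LEMMA 6.3.** *Shrink asks $O(N)$ questions. There is a constant $C$ such that it discards at least $\kappa N/4$ elements whenever $N\ge CJ^{3/2}$.*

PROOF. For each shape, each element is in at most one group. So at most $(h+1)^dwN$ questions are asked.

For each type with more than $\tau$ elements, fix a box given by Lemma 6.2 and call it the type's *home*. For large $C$, at least $(N-\tau J)/\tau\ge N/(2\tau)$ elements lie in the home of their type. Hence, for some shape, at least $\kappa N$ of them lie in homes of that shape. Mark these elements. There are at most $J$ distinct homes of this shape, and they are disjoint.

Let $Q$ be one of them, and let $A$ be the set of types whose home is $Q$. These types are spread in $Q$, so $|A|<G$. Call a cell of the grid in Step 1 *crowded* if it meets at least $r$ types of $A$. By Lemma 6.1(b), the crowded cells hold at most $dLG^r(|X\cap Q|/g+1)$ elements. At most $wg^d$ elements of $Q$ are left out of the groups.

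Summing over the homes, the number of marked elements that are in crowded cells or outside the groups is at most
$$dLG^r(N/g+J)+Jwg^d=O\big(N^{1-1/(8d)}+N^{19/24}+N^{11/12}\big),$$
where we used $J\le N^{2/3}$. For large $C$, this is at most $\kappa N/2$.

The other marked elements lie in at most $N/w$ disjoint groups, and in each group they have fewer than $r$ types. So at least $\kappa N/2-rN/w\ge\kappa N/4$ elements are discarded. □

**Algorithm 3** Finish. Process the elements $x$ in any order.

1. Call a cluster found so far a *candidate* if it is spread in some basic box containing $x$. Compare $x$ with one member of each candidate.
2. If none matches, call $x$ a *miss* and compare it with one member of every other cluster.
3. Add $x$ to the matching cluster, or start a new one.

**LEMMA 6.4.** *Finish asks $O(N^{9/8}+J^2)$ questions.*

PROOF. Each element has at most $(h+1)^dG=O(N^{1/8})$ candidates.

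Suppose some type has more than $\tau$ misses. By Lemma 6.2, $L+1$ of them lie in independent sub-boxes of one basic box. When the last of these was processed, the other $L$ already made its cluster a candidate. This is a contradiction. So there are at most $\tau J$ misses, and each costs at most $J$ questions. □

To cluster $X$, repeat Shrink until it discards less than a $\kappa/4$ fraction of its input. Recompute the ranks and parameters each time, which needs no questions. The sizes decrease geometrically, so this costs $O(N)$. By Lemma 6.3, fewer than $CJ^{3/2}$ elements remain. Finish then costs $O(J^{27/16}+J^2)$, and the total is
$$O(N+J^2).\tag{6}$$
The procedure does not use the value of $J$. It is safe, since it joins elements only after a "yes" and starts a cluster only after a "no" from all the others.

### 6.3 Clustering When the Orders Are Unknown

Start with one element as the only known cluster. When $j$ clusters are known, form a batch from one representative of each and the next $j^2$ elements, or all remaining elements if there are fewer. Sort the batch in each of the $d$ orders, cluster it as in Section 6.2, and repeat.

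The batches have size at most $2J^2$ and total size $O(n)$. Sorting therefore costs $O(n\log(2J))$.

Suppose there are $b$ batches, and let $j_i$ clusters be known before batch $i$, with $j_{b+1}=J$. By (6), batch $i$ needs $O(j_{i+1}^2)$ type questions. Every batch but the last consumes $j_i^2$ new elements, so $\sum_ij_{i+1}^2\le n+2J^2$. This proves Theorem 3. □

PROOF OF COROLLARY 3. The upper bounds come from the naive algorithm, Theorem 3 and Section 4.3. All three are deterministic.

A safe algorithm must mention every element. It must also ask a question between every two types, since otherwise merging those types would change no answer. This gives $\Omega(n+J^2)$ in all cases. The bound $\Omega(nJ)$ is Theorem 1(b). For a class that is not thin, Section 4.3 gives $\Omega(n\log J)$ unless $n=O(J)$, and in that case $n\log J=O(J^2)$. □

## 7. HANDLING ERRONEOUS ANSWERS

We return to arbitrary relations. Repeating every question $O(\log\frac n\delta)$ times would multiply the factors $\log J$ and $\log\frac n\delta$, as it does in [7]. We can avoid this because a wrong profile only sends an element to a different bucket, and every bucket is still in $\mathcal C$.

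**THEOREM 4.** *Let $\mathcal C$ be hereditary and revealing. There is a constant $c$ such that, for $n\ge2$ and $0<\delta\le\frac12$, the clusters can be found with probability at least $1-\delta$ in the constant error model using $O((n+J^c)\log\frac n\delta)$ questions in expectation.*

*If $\mathcal C$ is not thin, then $\Omega(n\log n)$ questions are necessary, even for two types and $\delta=\frac13$.*

The lower bound is proved in the appendix.

**Proof of the upper bound.** Let $\theta\le1/n$ be a parameter and let $\Lambda=\log(1/\theta)$. Choose a constant $0<\beta\le\frac12$ with $h_2(\beta)+\beta\log K\le\gamma/2$, where $h_2$ is the binary entropy function. Let $\lambda=(\frac12-\epsilon)/(\frac12+\epsilon)$. Modify Algorithm 1 in three places.

- In Steps 3(a) and 3(d), decide each type question by a majority of $O(\Lambda)$ answers, with error probability at most $\theta$.
- In Step 3(b), use a constant number of repetitions, so that each profile is wrong with probability at most $\beta$.
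- In Step 3(c), put $z$ in $F$. For each other $x$, ask repeatedly whether $x\sim z$, and track the number of "yes" answers minus the number of "no" answers. Reject $x$ if this reaches $-1$. Accept it if this reaches $\lceil\log_{1/\lambda}(1/\theta)\rceil$.

The usual gambler's-ruin bounds apply to the last test. If $x\sim z$, it accepts with probability at least $1-\lambda\ge2\epsilon$ and asks $O(\Lambda)$ questions in expectation. Otherwise it accepts with probability at most $\theta$ and asks $O(1)$ questions in expectation.

A *fault* is a wrong majority in Step 3(a) or 3(d), or a wrong acceptance in Step 3(c). Consider first an *ideal run*, in which faults are corrected for free. Its output is always right.

Fix a bucket $S$ and its sample. Let $\pi$ and $\pi'$ be the true and reported profiles, and suppose they differ on a fraction $\hat\beta$ of $S$. By Fano's inequality, for uniform $x\in S$,
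$$I(\mathtt{type}(x);\pi(x))-I(\mathtt{type}(x);\pi'(x))\le H(\pi(x)\mid\pi'(x))\le h_2(\hat\beta)+\hat\beta\log K.$$
By concavity, the right side has expectation at most $\gamma/2$. Also $\mathbb E|F|\ge2\epsilon|S|\sum_ap_a^2$. So (3) holds with $\epsilon\gamma$ in place of $\gamma$. Lemma 4.1 and (4) follow with the same replacement, which we also make in the definitions of $c_0$, $M$ and $c$.

Step 3(c) costs $O(|S|+\Lambda\,\mathbb E|F|)$ in expectation. Since $H(P)\le\Lambda$, a large pass costs $O(N\Lambda)$. By (4), the large passes have expected total size at most $2n$. The other passes cost $O(M^3\Lambda)$ together. Hence the ideal run has expected cost at most $C_1(n+J^c)\Lambda$, where $C_1\ge1$ does not depend on $\theta$.

Abort the real run after $\Gamma=\lceil4C_1n^c\Lambda/\delta\rceil$ questions. Set $\theta=(\delta/n)^{C_2}$, with the constant $C_2$ large enough that $\Gamma^2\theta\le\delta/2$.

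The real and ideal runs agree until the first fault. A fault occurs before the abort with probability at most $\Gamma\theta\le\delta/2$, so faults add at most $\Gamma^2\theta\le1$ to the expected cost. By Markov's inequality, the ideal run exceeds $\Gamma$ questions with probability at most $\delta/2$. Finally, $\Lambda=O(\log\frac n\delta)$. □

## 8. CONCLUSIONS

The two costs found in [7], $nJ$ and $n\log J$, are the only ones possible for large databases with many large clusters. This holds for any extra questions of bounded arity and any hereditary correlation. For value questions, we also determined the cost of safe algorithms when $n$ is comparable to $J$.

Several problems remain open. The exponent $c$ in Theorem 1 depends on the class, and we do not know whether $c=2$ always suffices, as it does for the worst-case bound of Theorem 3. Our constants are large, and their true dependence on the size of a forbidden pattern is unknown. We also do not know whether Theorem 1(a) has a deterministic counterpart, or whether Corollary 2 extends to questions about three or more elements.

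## APPENDIX

## A. OMITTED PROOFS

### A.1 Proof of Lemma 4.4

Rename $D$ uniformly at random. The correct output is then uniform over the partitions of $[n]$ with the same cluster sizes as $D$. By the standard bound on multinomial coefficients [6], their number is
$$V\ge\frac{n!}{J!\prod_a|D_a|!}\ge\frac{2^{nH(D)}}{(n+1)^{2J}}.$$

Stop the algorithm if it tries to ask more than $3q$ questions. By Markov's inequality, it still succeeds with probability at least $1/3$. Fix its random bits so that this remains true on average over the renamings. The resulting decision tree has at most $\sigma^{3q}$ leaves, so $\sigma^{3q}\ge V/3$. □

### A.2 Proof of the Lower Bound in Theorem 4

Let $n\ge10$. Since $\mathcal C$ is not thin, it contains a database with two types of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Rename it by a uniformly random permutation $\omega$, and flip each yes/no answer independently with probability $\frac12-\epsilon$.

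As in A.1, it suffices to consider a deterministic algorithm that asks at most $q$ yes/no questions and succeeds with probability at least $1/3$. Here $q$ is three times the expected cost of the original algorithm.

Take a transcript $\xi$ whose output is correct for $\omega$. At most $n/4$ elements are mentioned in more than $4kq/n$ of its questions. So each type has at least $n/5$ elements that are mentioned in at most that many. Exchange the names of two such elements of different types. This gives a renaming $\omega'$ with
$$\Pr[\xi\mid\omega']\ge\lambda^{8kq/n}\Pr[\xi\mid\omega].$$

The pair $(\xi,\omega')$ determines the exchanged elements, and hence $\omega$. Indeed, they are the two singletons obtained by intersecting the clusters output in $\xi$ with those of $\omega'$. Summing over all $\omega$, all correct transcripts and all such exchanges, and dividing by $n!$, gives
$$1\ge\tfrac13\,(n/5)^2\,\lambda^{8kq/n}.$$
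Therefore $q=\Omega(n\log n)$. □
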